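# A Short Proof of the Complementary Unboundedness of Dual Feasible Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** F. E. Clark proved that if one of two dual linear programs in inequality form is feasible, then one of their feasible sets is unbounded. E. L. Peterson extended this, under a regularity condition, to the minimization of a closed proper convex function over a closed convex cone in Euclidean space. We give a short proof of Peterson's theorem. Apart from the two identities that make the duality symmetric, it uses only the separation of disjoint convex sets.

The proof also shows that the barrier-cone inclusion in Peterson's condition can be deleted. As a supplement, we describe exactly those dual pairs whose feasible sets are both nonempty and bounded.

## 1. Introduction

Clark's theorem [3] has been carried over to several formulations of duality. Avriel and Williams [2] treated posynomial geometric programming, and Peterson [6] treated general convex programming. Duffin [4] later treated Lagrangian duality for inequality-constrained convex programs (see also Ernst and Volle [5]). Versions for conic linear programs were given by Schurr, Tits and O'Leary [8] and by Ajayi, Gupte, Khademi and Schaefer [1], the latter through a conic form of Gordan's alternative. These later results concern more special formats. The only earlier proof of Peterson's full statement that we know is his own.

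That proof consists of three theorems, three lemmas and a case analysis. It uses relative interiors, proper separation and recession functions. One essential step, that a nonempty bounded feasible set makes the dual problem feasible, is quoted from a separate paper.

The proof given here asks what happens when both feasible sets are bounded. Every linear function is then bounded on the dual feasible set, and separation splits its coefficient vector into two parts. This splitting forces the two cones in the regularity condition to be complementary vector spaces, which rules out every kind of regularity at once. The argument needs no relative interiors, recession functions or optimization duality theorem, and it proves the feasibility step directly. It is given in full in Appendix A.

For a nonempty convex set $P$ in Euclidean space $E_n$, closed or not, the *recession cone* and *barrier cone* are

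$$0^+P=\{\gamma \mid p+t\gamma\in P \text{ for all } p\in P,\ t\ge 0\},\qquad \Lambda P=\{\delta\mid \sup_{p\in P}\langle \delta,p\rangle<\infty\}.$$

It is immediate from the definition that $0^+P$ is closed under sums and nonnegative multiples. The *polar* of a cone $K$ is $K^\circ=\{\delta\mid\langle\gamma,\delta\rangle\le0\text{ for all }\gamma\in K\}$. Two vector subspaces are *complementary* if their intersection is $\{0\}$ and their sum is $E_n$. The empty set counts as bounded.

## 2. The Main Result

The standing hypotheses are those of [6]:

- $X$ is a nonempty closed convex cone in $E_n$;
- $g:E_n\to(-\infty,+\infty]$ is a closed convex function whose domain $C=\{x\mid g(x)<\infty\}$ is nonempty.

The dual cone, the conjugate function and its domain are

$$Y=\{y\mid \langle x,y\rangle\ge0\text{ for all }x\in X\},\qquad h(y)=\sup_{x\in C}\,[\langle x,y\rangle-g(x)],\qquad D=\{y\mid h(y)<\infty\}.$$

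**PROBLEM $\mathcal A$.** Minimize $g$ over the feasible solution set $S=X\cap C$.

**PROBLEM $\mathcal B$.** Minimize $h$ over the feasible solution set $T=Y\cap D$.

We use three textbook facts.

**(A)** If $P$ and $Q$ are disjoint nonempty convex sets in a Euclidean space, some $w\ne0$ satisfies $\langle w,p\rangle\le\langle w,q\rangle$ for all $p\in P$ and $q\in Q$ [7, Theorem 11.3].

**(B)** $X=\{x\mid\langle x,y\rangle\ge0\text{ for all }y\in Y\}$ [7, Theorem 14.1].

**(C)** The function $h$ is closed and convex, $D$ is nonempty, and $g(x)=\sup_{d\in D}[\langle x,d\rangle-h(d)]$ for every $x\in E_n$ [7, Theorem 12.2].

By (B) and (C), every statement has a *dual statement*, obtained by exchanging $(X,g,C,S)$ with $(Y,h,D,T)$.

**DEFINITION** (Peterson). Problem $\mathcal A$ is *primal regular* if $X\cap0^+C\ne\{0\}$. It is *dual regular* if both of the following hold:

(i) at least one of $X$ and $0^+C$ is not a vector space;

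(ii) $(0^+C)^\circ\subseteq\Lambda C$.

It is *regular* if it is primal regular or dual regular. The definitions for $\mathcal B$ are the duals of these.

**Proposition** (Peterson). *Suppose that $\mathcal A$ or $\mathcal B$ is regular. If $S$ or $T$ is nonempty, then $S$ or $T$ is nonempty and unbounded.*

We obtain the Proposition from a stronger statement, which needs only the standing hypotheses.

**Theorem 1.** *Suppose that $S$ and $T$ are bounded and that at least one of them is nonempty. Then both are nonempty, $X$ and $0^+C$ are complementary vector spaces, and so are $Y$ and $0^+D$.*

In particular, the Proposition remains true when (ii) is deleted from the definition of dual regularity. The example in Appendix B shows that this deletion covers strictly more dual pairs.

## 3. Other Formulations

Without (ii), the criteria for other formulations become easier to check. We give two instances. Neither is used in the proofs.

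### 3.1. The Fenchel–Rockafellar Formulation

Let $X$ be the graph of a linear map, and let $g(x^1,x^2)=g^1(x^1)-g^2(x^2)$. Here $g^1$ is closed convex and $g^2$ is closed concave, with nonempty domains $C^1$ and $C^2$. Then $0^+C=0^+C^1\times0^+C^2$. Hence, if either factor is not a vector space and either problem is feasible, one of the feasible sets is unbounded.

### 3.2. The Ordinary Lagrangian Formulation

Let $G_0,\dots,G_q$, with $q\ge1$, be closed convex functions with a common nonempty domain $C_0\subseteq E_p$. Take $X=E_p\times\{0\}$, and let $g(z,v)=G_0(z)$ on the domain

$$C=\{(z,v)\mid z\in C_0,\ G_i(z)+v_i\le0\text{ for }i=1,\dots,q\}.$$

Then $S$ is a copy of the set of $z\in C_0$ with $G_i(z)\le0$ for $i=1,\dots,q$. The set $T$ is a copy of the set of multipliers $\lambda\ge0$ for which $G_0+\sum_{i=1}^q\lambda_iG_i$ is bounded below on $C_0$.

The cone $0^+C$ contains $(0,-e_1)$ but not $(0,e_1)$, so it is not a vector space. Thus, if either problem is feasible, one of the feasible sets is unbounded. This recovers the unboundedness assertion of Duffin [4] in the present setting.

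## Appendix A

This appendix proves a lemma, then Theorem 1, and then the Proposition. Write $K=0^+C$.

**Lemma.** *Suppose that vectors $\gamma,\xi$ and a scalar $\beta$ satisfy*

$$\langle\gamma,d\rangle\le\langle\xi,y\rangle+\beta\qquad\text{for all }d\in D,\ y\in Y.$$

*Then $\xi\in X$ and $\gamma\in K$.*

*Proof.* Fixing $d$ shows that $\langle\xi,\cdot\rangle$ is bounded below on the cone $Y$, hence nonnegative there. So $\xi\in X$ by (B). Taking $y=0$ gives $\langle\gamma,d\rangle\le\beta$ on $D$. By (C), $g(x+t\gamma)\le g(x)+t\beta<\infty$ for all $x\in C$ and $t\ge0$. So $\gamma\in K$. q.e.d.

*Proof of Theorem 1.* By symmetry, assume that $S$ contains a point $x$. For each $\gamma\in X\cap K$, the points $x+t\gamma$ with $t\ge0$ lie in the bounded set $S$. Hence

$$X\cap K=\{0\}.\tag{1}$$

If $T$ were empty, (A) would give $\gamma\ne0$ with $\langle\gamma,d\rangle\le\langle\gamma,y\rangle$ for all $d\in D$ and $y\in Y$. The Lemma would put $\gamma$ in $X\cap K$, contrary to (1). So $T$ is nonempty.

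Now let $u\in E_n$ be arbitrary. Since $T$ is bounded, we can choose $r$ with $\langle u,y\rangle<r$ for all $y\in T$. The convex sets $D\times\{r\}$ and $\{(y,\langle u,y\rangle)\mid y\in Y\}$ are then disjoint, so (A) gives $(\gamma,-\lambda)\neq0$ with

$$\langle\gamma,d\rangle\le\langle\gamma-\lambda u,\,y\rangle+\lambda r\qquad\text{for all }d\in D,\ y\in Y.\tag{2}$$

By the Lemma, $\gamma\in K$ and $\xi:=\gamma-\lambda u\in X$. Hence $\lambda\ne0$, since otherwise (1) would force $\gamma=0$ as well. Taking $d=y\in T$ in (2) gives $\lambda(r-\langle u,y\rangle)\ge0$, so $\lambda>0$. After scaling to $\lambda=1$,

$$u=\gamma-\xi,\qquad \gamma\in K,\quad \xi\in X.\tag{3}$$

If $u\in X$, then $\gamma=u+\xi\in X\cap K=\{0\}$, so $-u=\xi\in X$. If $-u\in K$, then $\xi=\gamma-u\in X\cap K=\{0\}$, so $u=\gamma\in K$. Thus the convex cones $X$ and $K$ are vector spaces, and they are complementary by (1) and (3).

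Since $T$ is nonempty, the dual argument applies to $Y$ and $0^+D$. q.e.d.

*Proof of the Proposition.* If the conclusion fails, then $S$ and $T$ are both bounded. By Theorem 1, $X$ and $0^+C$ are vector spaces meeting only in $0$, and so are $Y$ and $0^+D$. Hence neither problem is regular. q.e.d.

*Sources of the ingredients.* The ray argument for (1) is Peterson's Theorem 1. The second half of the Lemma is a direct proof of the known inclusion $\Lambda D\subseteq0^+C$, the dual of his Lemma 3 (compare [7, Theorem 13.3]). The separation in (2) is the classical device for producing a Lagrange multiplier, and (3) is akin to the formula for the support function of an intersection [7, Section 16]. Our contribution is to apply that device to every linear function on $T$ and to read off the vector space structure from (1) and (3).

## Appendix B

Nothing in this appendix is needed for the Proposition. Peterson showed that some regularity is necessary by taking $X$ to be a vector space and $g$ to be zero on the domain $X^\perp$. The next theorem describes all counterexamples.

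**Theorem 2.** *Under the standing hypotheses, $S$ and $T$ are both nonempty and bounded if and only if $X$ is a vector space with a complementary vector space $L$ such that*

$$L\subseteq\Lambda D\qquad\text{and}\qquad L^\perp\subseteq\Lambda C.$$

*In that event one may take $L=0^+C$.*

*Proof.* Suppose that $S$ and $T$ are nonempty and bounded. By Theorem 1, $L=0^+C$ and $M=0^+D$ are vector spaces complementary to $X$ and $Y=X^\perp$, respectively. For $u\in L$, the decomposition (3) must have $\gamma=u$ and $\xi=0$, so (2) gives $\langle u,d\rangle\le r$ on $D$. Thus $L\subseteq\Lambda D$, and dually $M\subseteq\Lambda C$. A linear function bounded above on $C=C+L$ vanishes on $L$, so $M\subseteq L^\perp$. Both spaces have dimension $\dim X$, so $M=L^\perp$.

Conversely, let $L$ be as stated. Write any $u\in E_n$ as $x+l$ with $x\in X$ and $l\in L$. On $T\subseteq X^\perp$, the function $\langle u,\cdot\rangle$ equals $\langle l,\cdot\rangle$ and is therefore bounded above. Hence $T$ is bounded. The Lemma with $\xi=0$ gives $L\subseteq0^+C$. So if we choose $u\in C$, then $x=u-l\in S$, and $S$ is nonempty. Since $L^\perp$ is complementary to $Y$, the dual argument shows that $S$ is bounded and $T$ is nonempty. q.e.d.

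In particular, $(0^+C)^\circ=L^\perp\subseteq\Lambda C$ in every counterexample, so condition (ii) excludes none of them. The following example shows that it does exclude pairs to which Theorem 1 applies.

**Example.** Let $Q=\{(s,t)\mid0<s\le1\}\cup\{(0,0)\}$. Let $f$ be the closed convex function with domain $Q$ given by $f(s,t)=t^2/(2s)$ for $s>0$ and $f(0,0)=0$. In $E_3$, take

$$X=\{x\mid x_2=0,\ x_3\ge0\},\qquad g(x)=\max\{0,\ x_2+f(x_1,x_3)\}.$$

Then $Y=\{y\mid y_1=0,\ y_3\ge0\}$. Maximizing successively over $x_2$, $x_3$ and $x_1$ gives

$$h(y)=\max\{0,\ y_1+f(y_2,y_3)\}.$$

Thus $C=\{x\mid(x_1,x_3)\in Q\}$ and $D=\{y\mid(y_2,y_3)\in Q\}$.

Since $0^+Q=\{0\}$, the cone $0^+C$ is the second coordinate axis and $0^+D$ is the first. So neither problem is primal regular. The vector $(0,0,1)$ lies in both $(0^+C)^\circ$ and $(0^+D)^\circ$, but in neither $\Lambda C$ nor $\Lambda D$. So neither problem is dual regular, and the Proposition does not apply.

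However, $0\in S$ and $X$ is not a vector space, so Theorem 1 shows that one of the feasible sets is unbounded. Indeed, $(1,0,t)\in S$ for every $t\ge0$.

## References

1. T. Ajayi, A. Gupte, A. Khademi and A. J. Schaefer, "On strong duality, theorems of the alternative, and projections in conic optimization," arXiv:2009.06550.
2. M. Avriel and A. C. Williams, "On the primal and dual constraint sets in geometric programming," *J. Math. Anal. Appl.* 32 (1970), 684–688.
3. F. E. Clark, "Remark on the constraint sets in linear programming," *Amer. Math. Monthly* 68 (1961), 351–352.
4. R. J. Duffin, "Clark's theorem on linear programs holds for convex programs," *Proc. Natl. Acad. Sci. USA* 75 (1978), 1624–1626.
5. E. Ernst and M. Volle, "Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem," *J. Optim. Theory Appl.* 158 (2013), 668–686.
6. E. L. Peterson, "The complementary unboundedness of dual feasible solution sets in convex programming," Discussion Paper No. 165, Northwestern University, 1975; *Math. Programming* 12 (1977), 392–405. Our numbering and comparisons refer to the discussion paper.
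7. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
8. S. P. Schurr, A. L. Tits and D. P. O'Leary, "Universal duality in conic convex optimization," *Math. Programming* 109 (2007), 69–88.
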